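# Direction-Based Bargaining Without Global Convergence: A Counterexample and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Direction-based Bargaining Solution (DiBS) of Gupta, Murthy, Karabag, Topcu and Fridovich-Keil lets a mediator bargain using only normalized gradients and preferred states. Their main theorem asserts that DiBS converges globally for smooth, strongly convex costs. We show that this theorem is false, so it has no proof at full strength. For two agents with explicit strongly convex quadratic costs on $\mathbb R^3$, and for almost every initial state, neither DiBS nor its continuous-time analog converges, even in distance to the Pareto set. The theorem's boundedness and existence claims also fail under the stated assumptions. We then give an elementary proof of a corrected theorem. Boundedness and existence hold when each cost has a unique minimizer. Global convergence holds in dimension at most two, and in every dimension when all condition numbers are below $4$.

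## 1 Introduction

We study cooperative bargaining in which a mediator sees each agent's preferred state and most preferred direction, but never the agent's cost. Gupta et al. [4] introduced DiBS for this setting. It moves along the sum of the agents' preferred directions, weighting each agent by the distance to its preferred state. Their Theorem 1 states that the iterates are bounded, that fixed points exist and are Pareto stationary, and that strong convexity and smoothness yield global convergence.

A simpler proof of that theorem would be desirable. This leads to three questions.

1. *Does the theorem hold as stated?*

   **Contribution 1.** It does not. Three of its four assertions are false (Theorem 1 and Example 1). Convergence fails even for two quadratic costs with a unique fixed point, under every admissible step size sequence.

2. *When are the iterates bounded, and when do fixed points exist?*

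   **Contribution 2.** Both properties hold if each convex cost has a unique minimizer. They follow from one inequality on a large ball.

3. *When does DiBS converge globally?*

   **Contribution 3.** For smooth, strongly convex costs, DiBS converges to a single fixed point if the dimension is at most two or if every condition number is below $4$ (Theorem 2). The proof needs neither LaSalle's principle nor stochastic approximation theory.

## 2 On the existing guarantee and related work

**Notation.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $Dh$ for the Jacobian of $h$. A null set is a set of Lebesgue measure zero.

**The bargaining dynamics.** Agent $i\in[N]$ has a differentiable cost $\ell^i:\mathbb R^n\to\mathbb R$ and a fixed preferred state $\mathbf x^{*,i}$ that minimizes it. Define

$$
h_i(\mathbf x)=\|\mathbf x-\mathbf x^{*,i}\|\,\frac{\nabla\ell^i(\mathbf x)}{\|\nabla\ell^i(\mathbf x)\|},\qquad h=\sum_{i=1}^N h_i,
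$$

with $h_i(\mathbf x)=0$ wherever $\nabla\ell^i(\mathbf x)=0$. DiBS is the iteration

$$
\mathbf x_{k+1}=\mathbf x_k-\alpha_k h(\mathbf x_k),\qquad \alpha_k>0,\quad \sum_k\alpha_k=\infty,\quad \sum_k\alpha_k^2<\infty. \tag{DiBS}
$$

We call $\dot{\mathbf x}=-h(\mathbf x)$ the *flow*. The fixed points of DiBS and the equilibria of the flow are the zeros of $h$. Disagreement penalties enter neither system.

**Definition 1 (Pareto stationarity).** A state is Pareto stationary if some convex combination of the cost gradients vanishes there. The set of such states in $\mathbb R^n$ is denoted $\mathcal P$.

The standing assumptions of [4] are as follows.

**Assumption 1.** The state space $\mathcal S\subseteq\mathbb R^n$ is convex, and its interior contains $\mathcal P$.

**Assumption 2.** Every $\ell^i$ is convex and twice differentiable.

We read the "Pareto points" of [4] as $\mathcal P$, and take preferred states to be minimizers over $\mathbb R^n$, as interior minimizers of convex costs are. Both counterexamples have $\mathcal S=\mathbb R^n$, so neither depends on this reading.

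**The claims under study.** Theorem 1 of [4] makes four claims.

- **(C1)** Fixed points are Pareto stationary.
- **(C2)** Assumption 2 implies that the iterates are bounded.
- **(C3)** Assumptions 1–2 imply that a fixed point exists.
- **(C4)** If the costs are also strongly convex, the flow converges to an equilibrium from every initial state. If they are smooth as well, DiBS converges to a fixed point from every initial state.

### 2.1 Limitations of the existing guarantee

**Global convergence fails for two quadratic costs.** Write $\mathbf x=(u,v,z)\in\mathcal S=\mathbb R^3$, and let

$$
\begin{aligned}
\ell^1(\mathbf x)&=\tfrac12\left[(u-4z)^2+23(v+5z)^2+63(z+3)^2\right],\\
\ell^2(\mathbf x)&=\tfrac12\left[(u-4z)^2+(v-19z)^2+189(z-1)^2\right].
\end{aligned}\tag{1}
$$

Each cost is a positive combination of squares of three affine functions with independent linear parts. It is therefore strongly convex and smooth, and all hypotheses of (C4) hold. The proof of the following result is in Appendix A.2.

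**Theorem 1 (Failure of global convergence).** *For the costs (1), the origin is the only fixed point. Fix any step sizes as in (DiBS). For almost every $\mathbf x_0\in\mathbb R^3$, the sequence $\mathbf x_k$ has no limit, and $\operatorname{dist}(\mathbf x_k,\mathcal P)$ does not tend to zero. The same two conclusions hold for the flow.*

Thus (C4) remains false if convergence is weakened to approaching the set of fixed points, or even the whole Pareto set.

**Where the original argument breaks.** The proof in [4, Appendix A.2] evaluates the quadratic form of $Dh_i$ on vectors parallel to $\nabla\ell^i$ and on vectors orthogonal to it. It then infers definiteness, which omits the cross terms. For (1), both gradients at the origin lie along the $z$-axis, and $Dh(0)$ is a positive multiple of

$$
M=\begin{pmatrix}2&0&-8\\0&24&96\\8&2&2\end{pmatrix}. \tag{2}
$$

This form is positive on the $z$-axis and on its orthogonal plane, but equals $-164$ at $(0,1,-2)$. The characteristic polynomial of $M$ is $\lambda^3-28\lambda^2-28\lambda-1248$. One root exceeds the trace $28$, so the other two have negative sum, and the fixed point is unstable.

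**Convexity alone gives neither boundedness nor existence.** One example refutes both (C2) and (C3).

**Example 1.** On $\mathcal S=\mathbb R^2$, take

$$
\ell^{\pm}(s,t)=\max\{e^{-s}\mp t,\,0\}^3,
$$

with preferred states $(0,\pm1)$. These costs are convex and $C^2$. Wherever $\ell^\pm>0$, the normalized gradient has first coordinate $-(1+e^{2s})^{-1/2}$, and elsewhere the gradient vanishes. If $t\le0$, then $\ell^+>0$ and the distance to $(0,1)$ is at least $1$. The symmetric statement holds for $\ell^-$ if $t\ge0$.

Hence the first coordinate of $-h$ is everywhere at least $(1+e^{2s})^{-1/2}$, and there is no fixed point. Moreover, $s_{k+1}\ge s_k+\alpha_k(1+e^{2s_k})^{-1/2}$. Since $\sum_k\alpha_k=\infty$, this forces $s_k\to\infty$ from every initial state.

### 2.2 Related work and origins of the arguments

**Work on DiBS.** The closest work is [4] and its sequel [7]. The sequel quotes (C4) and asserts subsequential convergence for nonconvex costs. Theorem 1 does not decide that weaker assertion. We know of no earlier counterexample to, or correction of, (C2)–(C4). The use of Brouwer's theorem and the plan of studying $Dh_i$ come from [4]. We bound the missing cross terms with an inequality of Shisha–Mond type [10], proved below.

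**Unstable fixed points.** That an unstable fixed point attracts only a null set is a familiar principle [5], including for vanishing step sizes [8, 9]. We prove the case we need by the classical cone argument.

**Planar dynamics.** Our planar proof builds on Bendixson's use of Green's theorem to exclude closed orbits [3]. Convergence theorems for $C^1$ flows under such criteria are due to Smith [11] and Li and Muldowney [6]. Area-decreasing planar dynamics also appear in the stochastic approximation theory of Benaïm and Hirsch [1, 2]. We argue directly for Lipschitz fields and discrete steps, using a differential inequality of the kind found in density estimates for minimal surfaces. No result from these papers is assumed.

## 3 Corrected guarantees for bargaining with direction oracles

In Example 1, the agents have many minimizers. Theorem 1 uses three dimensions and poorly conditioned costs. Excluding these features restores the conclusions of [4] (proof in Appendix A.3).

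**Theorem 2 (Corrected convergence of DiBS).**

1. *Every fixed point of DiBS is Pareto stationary.*
2. *If Assumption 2 holds and each cost has a unique minimizer, then the iterates of DiBS and the trajectories of the flow are bounded.*
3. *If Assumption 1 holds as well, then $\mathcal S$ contains a fixed point.*
4. *Let Assumptions 1–2 hold, and let each $\ell^i$ be $\mu^i$-strongly convex and $L^i$-smooth. Suppose that either*

   *(a) $n\le2$, or*

   *(b) $L^i/\mu^i<4$ for every $i\in[N]$.*

   *Then, from every initial state, DiBS and the flow each converge to a fixed point. In case (b), the fixed point is unique.*

Strongly convex costs have unique minimizers, so items 2 and 3 cover the whole setting of (C4). Theorem 1 shows that the dimension bound in item 4(a) is sharp. We do not claim that the constant in item 4(b) is sharp. Unlike (C4), item 4 assumes smoothness for the flow as well as for the iteration.

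## 4 Conclusion

The main theorem of [4] cannot be proved as stated, because only (C1) holds without further hypotheses. Unique minimizers restore boundedness and existence. Convergence requires more, and either of the conditions in Theorem 2 suffices.

The symmetry and invariance properties of the DiBS update are unaffected. The argument in [4] for independence of irrelevant alternatives invokes (C4), so it needs a valid convergence hypothesis. We leave open the largest condition number that guarantees convergence in every dimension.

## A Proofs

### A.1 Preliminary facts

**Limits are fixed points.** Suppose that $h$ is continuous and $\mathbf x_k\to\mathbf p$. Eventually,

$$
\langle h(\mathbf p),\mathbf x_{k+1}-\mathbf x_k\rangle\le-\tfrac12\alpha_k\|h(\mathbf p)\|^2.
$$

Summing over $k$ gives $h(\mathbf p)=0$. For the flow, integrate instead of summing.

**Lemma 1 (One agent's field).** *Let $\ell^i$ be twice differentiable, $\mu$-strongly convex and $L$-smooth, and put $\kappa=L/\mu$. Then $h_i$ is $(1+\kappa)$-Lipschitz. Away from $\mathbf x^{*,i}$, it satisfies $\operatorname{div}h_i\ge n/\kappa$. If $\kappa<4$, it also satisfies*

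$$
\mathbf w^\top Dh_i\,\mathbf w\ge\frac{2-\sqrt\kappa}{\kappa}\|\mathbf w\|^2\qquad\text{for all }\mathbf w\in\mathbb R^n.
$$

*Proof.* Fix $\mathbf x\ne\mathbf x^{*,i}$, and set

$$
\mathbf r=\frac{\mathbf x-\mathbf x^{*,i}}{\|\mathbf x-\mathbf x^{*,i}\|},\quad
\mathbf g=\frac{\nabla\ell^i(\mathbf x)}{\|\nabla\ell^i(\mathbf x)\|},\quad
\rho=\frac{\|\nabla\ell^i(\mathbf x)\|}{\|\mathbf x-\mathbf x^{*,i}\|},\quad
H=\nabla^2\ell^i(\mathbf x).
$$

The product rule gives

$$
Dh_i=\mathbf g\mathbf r^\top+\rho^{-1}(I-\mathbf g\mathbf g^\top)H. \tag{3}
$$

Let $\bar H$ be the average Hessian on the segment from $\mathbf x^{*,i}$ to $\mathbf x$. Its spectrum lies in $[\mu,L]$, and $\bar H\mathbf r=\rho\mathbf g$. Hence $\mu\le\rho\le L$ and

$$
c:=\mathbf g^\top\mathbf r\ge\mu/\rho\ge1/\kappa.
$$

Now (3) gives $\|Dh_i\|\le1+\kappa$ and $\operatorname{tr}Dh_i\ge c+(n-1)\mu/\rho\ge n/\kappa$. Since $h_i$ is continuous at $\mathbf x^{*,i}$, the Lipschitz bound follows.

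For the last assertion, put $\delta=\sqrt\kappa-1<1$. Let $A$ be symmetric with spectrum in $[\mu,L]$, let $\mathbf e$ be a unit vector, and put $s=\mathbf e^\top A\mathbf e$. From $(LI-A)(A-\mu I)\succeq0$ and $s^2+L\mu\ge2s\sqrt{L\mu}$, we obtain

$$
\|A\mathbf e\|^2-s^2\le(L+\mu)s-L\mu-s^2\le\delta^2\mu s. \tag{4}
$$

If $n=1$, then $Dh_i=1$ and we are done. Otherwise, write $\mathbf w=a\mathbf g+b\mathbf e$ with $\mathbf e\perp\mathbf g$ a unit vector. Put $\tau=\mathbf e^\top H\mathbf e/\rho\ge\mu/\rho$. Applying (4) to $(\bar H,\mathbf r)$ and to $(H,\mathbf e)$ gives

$$
(\mathbf r^\top\mathbf e)^2\le1-c^2\le\delta^2\frac{\mu}{\rho}c\le\delta^2c\tau,
\qquad
\Big(\frac{\mathbf g^\top H\mathbf e}{\rho}\Big)^2\le\delta^2\frac{\mu}{\rho}\tau\le\delta^2c\tau.
$$

These are the two cross terms in (3). Therefore

$$
\mathbf w^\top Dh_i\,\mathbf w\ge ca^2+\tau b^2-2\delta\sqrt{c\tau}\,|ab|
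\ge(1-\delta)(ca^2+\tau b^2)\ge\frac{1-\delta}{\kappa}\|\mathbf w\|^2.\qquad\square
$$

### A.2 Proof of Theorem 1

**Proof sketch.** We show that the origin is the only fixed point and that it is unstable, so that it attracts only a null set. We then show that any trajectory approaching $\mathcal P$ must converge to the origin.

The preferred states are $\mathbf x^{*,1}=(-12,15,-3)$ and $\mathbf x^{*,2}=(4,19,1)$. Both have norm $d=\sqrt{378}$. The gradients are

$$
\begin{aligned}
\nabla\ell^1&=\big(u-4z,\ \ 23(v+5z),\ \ -4(u-4z)+115(v+5z)+63(z+3)\big),\\
\nabla\ell^2&=\big(u-4z,\ \ v-19z,\ \ -4(u-4z)-19(v-19z)+189(z-1)\big).
\end{aligned}
$$

By Lemma 1, $h$ is globally Lipschitz.

**1. The origin is the only fixed point.** Suppose that $\beta\nabla\ell^1+(1-\beta)\nabla\ell^2=0$ with $\beta\in[0,1]$. The first two coordinates of this equation show that every point of $\mathcal P$ satisfies

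$$
u=4z,\qquad v=\theta z\quad\text{for some }\theta\in[-5,19]. \tag{5}
$$

If $h(\mathbf x)=0$, then $\mathbf x\in\mathcal P$, because either a gradient vanishes or the gradients are opposite in direction. Also $\|h_1(\mathbf x)\|=\|h_2(\mathbf x)\|$, so

$$
0=\|\mathbf x-\mathbf x^{*,1}\|^2-\|\mathbf x-\mathbf x^{*,2}\|^2=8(4u+v+z)=8(17+\theta)z.
$$

Thus $z=0$, and (5) gives $\mathbf x=0$. Conversely, the gradients at the origin are $(0,0,\pm189)$ and the two distances agree, so $h(0)=0$.

**2. The origin is unstable.** Let $\mathbf e_3=(0,0,1)$. At the origin, both agents have $\rho=189/d$, so (3) gives

$$
J:=Dh(0)=\frac1d\,\mathbf e_3(\mathbf x^{*,2}-\mathbf x^{*,1})^\top+\frac d{189}(I-\mathbf e_3\mathbf e_3^\top)(\nabla^2\ell^1+\nabla^2\ell^2).
$$

The first two rows of the summed Hessians are $(2,0,-8)$ and $(0,24,96)$. Also $\mathbf x^{*,2}-\mathbf x^{*,1}=(16,4,4)$ and $d^2=2\cdot189$. Hence $J=(d/189)M$, with $M$ as in (2).

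The polynomial $\det(\lambda I-M)=\lambda^3-28\lambda^2-28\lambda-1248$ is negative on $[0,28]$, so it has a root $\lambda_1>28$. The other two roots have sum $28-\lambda_1<0$ and product $1248/\lambda_1>0$. Both therefore have negative real part. The only positive eigenvalue of $J$ exceeds $28d/189>2$.

**3. Preimages of null sets under a step are null.** For $\alpha>0$, let $T(\mathbf x)=\mathbf x-\alpha h(\mathbf x)$. This map is real analytic on the connected open set $\mathbb R^3\setminus\{\mathbf x^{*,1},\mathbf x^{*,2}\}$. We claim that $\det DT$ is not identically zero there.

If $\alpha\ge1/2$, step 2 gives $\det DT(0)\ne0$. If $\alpha<1/2$, the bound $\|h(\mathbf x)\|\le2(\|\mathbf x\|+d)$ shows that, for each $\mathbf y$, the map $\mathbf x\mapsto\mathbf y+\alpha h(\mathbf x)$ sends a large ball into itself. By Brouwer's theorem, $T$ is onto, and the claim follows from Sard's theorem.

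The zero set of a nonzero analytic function is null. Thus $T$ is a local diffeomorphism outside a null set, which proves the assertion.

**4. Only a null set converges to the origin.** Split $\mathbb R^3=E_+\oplus E_-$, where $E_+$ is the eigenline of the positive eigenvalue of $J$ and $E_-$ is the complementary invariant plane. By the real Jordan form, there are $\gamma>0$ and an inner product $(\cdot,\cdot)$, with norm $|\cdot|$, such that $E_+\perp E_-$ and

$$
(J\mathbf w,\mathbf w)\ge\gamma|\mathbf w|^2\ \text{ on }E_+,\qquad (J\mathbf w,\mathbf w)\le-\gamma|\mathbf w|^2\ \text{ on }E_-.
$$

Put $Q(\mathbf w)=|\mathbf w_-|^2-|\mathbf w_+|^2$. Choose a ball $U$ about the origin on which the operator norm of $Dh-J$ is at most $\gamma/4$. For $\mathbf x,\mathbf y\in U$, write $\mathbf w=\mathbf x-\mathbf y$ and $\Delta=h(\mathbf x)-h(\mathbf y)$. Then $|\Delta-J\mathbf w|\le\gamma|\mathbf w|/4$. For all sufficiently small $\alpha$, uniformly in $\mathbf x,\mathbf y\in U$,

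$$
Q(\mathbf w-\alpha\Delta)\ge Q(\mathbf w)+\tfrac32\alpha\gamma|\mathbf w|^2-\alpha^2|\Delta|^2\ge(1+\alpha\gamma)Q(\mathbf w). \tag{6}
$$

Take $K$ large enough that (6) applies to every $\alpha_k$ with $k\ge K$. Let $W_K$ be the set of states whose iterates, started at time $K$, remain in $U$ forever. Any $\mathbf x,\mathbf y\in W_K$ satisfy $Q(\mathbf x-\mathbf y)\le0$. Otherwise (6) and $\sum_k\alpha_k=\infty$ would make $Q$ unbounded on differences of points of $U$.

Thus $W_K$ is a Lipschitz graph over a subset of the line $E_+$, and is null. A sequence converging to the origin has $\mathbf x_K\in W_K$ for some such $K$. By step 3, its initial state lies in a countable union of null sets.

For the flow, (6) becomes $\dot Q\ge\gamma Q$, so the states that remain in $U$ again form a null set. The time-$K$ maps have Lipschitz inverses, and the same conclusion follows.

**5. Approaching $\mathcal P$ forces convergence to the origin.** The linear function $\varphi(\mathbf x)=u-4z$ vanishes on $\mathcal P$. Put $\psi=\langle\nabla\varphi,h\rangle$. We first show that $\psi(\mathbf p)\ne0$ for $\mathbf p\in\mathcal P\setminus\{0\}$. By (5), both gradients at $\mathbf p$ have first coordinate zero, and

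$$
\begin{aligned}
\partial_z\ell^1&=115(\theta+5)z+63(z+3)>0&&\text{if }z\ge0,\\
\partial_z\ell^2&=19(19-\theta)z+189(z-1)<0&&\text{if }z\le0.
\end{aligned}
$$

The gradients are linearly dependent, and $h(\mathbf p)\ne0$ by step 1. Thus $h(\mathbf p)$ is a nonzero multiple of a vector with first coordinate zero and third coordinate nonzero. This gives $\psi(\mathbf p)\ne0$.

Now suppose that $\operatorname{dist}(\mathbf x_k,\mathcal P)\to0$, so that $\varphi(\mathbf x_k)\to0$. The set $\mathcal P$ is compact, since the minimizer of $\beta\ell^1+(1-\beta)\ell^2$ depends continuously on $\beta\in[0,1]$. Hence the sequence is bounded and all its limit points lie in $\mathcal P$.

Suppose that one limit point is $\mathbf p\ne0$. Choose $a,\delta>0$ such that, on the ball $B(\mathbf p,2\delta)$, the function $\psi$ has constant sign and $|\psi|\ge a\max\{1,\|h\|\}$. Each step from this ball changes $\varphi$ in the same direction, by at least $a\max\{\alpha_k,\|\mathbf x_{k+1}-\mathbf x_k\|\}$.

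After each visit to $B(\mathbf p,\delta)$, the sequence must therefore leave $B(\mathbf p,2\delta)$, because $\sum_k\alpha_k=\infty$. By then $\varphi$ has changed by at least $a\delta$. Such visits occur arbitrarily late, contradicting $\varphi(\mathbf x_k)\to0$. Hence $\mathbf x_k\to0$. The same argument applies to the flow, using $\dot\varphi=-\psi$.

By Appendix A.1 and step 1, a convergent trajectory must also converge to the origin. Step 4 completes the proof. $\square$

### A.3 Proof of Theorem 2

**Proof sketch.** Outside a large ball, $-h$ points inward, which gives boundedness and existence. Small condition numbers make $h$ strongly monotone. In the plane, positive divergence prevents a trajectory from traveling far and then nearly returning.

**1. Fixed points are Pareto stationary.** Let $h(\mathbf x)=0$. If some gradient vanishes at $\mathbf x$, put all the weight on that agent. Otherwise, $\mathbf x$ is not a preferred state of any agent, and $h(\mathbf x)$ is a positive combination of the gradients. Divide by the sum of the coefficients.

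**2. Trajectories are bounded.** A convex cost with a unique minimizer tends to infinity with $\|\mathbf x\|$. Indeed, it exceeds its minimum by a positive amount on the unit sphere about the minimizer, and convexity gives at least linear growth beyond that sphere.

Choose $R>\max_i\|\mathbf x^{*,i}\|$ such that $\ell^i(\mathbf x)>\ell^i(0)$ for all $i$ whenever $\|\mathbf x\|\ge R$. For such $\mathbf x$, convexity gives $\langle\nabla\ell^i(\mathbf x),\mathbf x\rangle\ge\ell^i(\mathbf x)-\ell^i(0)>0$. Therefore

$$
\langle h(\mathbf x),\mathbf x\rangle>0\qquad\text{whenever }\|\mathbf x\|\ge R. \tag{7}
$$

This bounds the flow. For DiBS, use $\|h(\mathbf x)\|\le2N\max\{\|\mathbf x\|,R\}$. A step from inside the ball ends at norm at most $R_1:=R(1+2N\sup_k\alpha_k)$. By (7), a step from outside multiplies the squared norm by at most $1+4N^2\alpha_k^2$. Induction gives

$$
\|\mathbf x_k\|^2\le\max\{\|\mathbf x_0\|,R_1\}^2\prod_{j\ge0}(1+4N^2\alpha_j^2)<\infty.
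$$

**3. A fixed point exists.** Each $h_i$ is continuous, since $\nabla\ell^i$ vanishes only at $\mathbf x^{*,i}$ and $\|h_i(\mathbf x)\|=\|\mathbf x-\mathbf x^{*,i}\|$. If $h$ had no zero, Brouwer's theorem would give a fixed point of $\mathbf x\mapsto-Rh(\mathbf x)/\|h(\mathbf x)\|$ on the closed ball of radius $R$. That point would have norm $R$ and violate (7). So $h$ has a zero, which lies in $\mathcal P\subseteq\mathcal S$ by item 1.

**4. Convergence in case (b), and for $n=1$.** By Lemma 1, $h$ is $\Lambda$-Lipschitz for some $\Lambda$. In case (b), integrating the last bound of Lemma 1 along segments gives $m>0$ such that

$$
\langle h(\mathbf x)-h(\mathbf y),\mathbf x-\mathbf y\rangle\ge m\|\mathbf x-\mathbf y\|^2.
$$

For $n=1$, the same inequality holds because $h_i(x)=x-x^{*,i}$. In either case the zero $\mathbf x^\dagger$ of $h$ is unique, and

$$
\|\mathbf x_{k+1}-\mathbf x^\dagger\|^2\le(1-2m\alpha_k+\Lambda^2\alpha_k^2)\|\mathbf x_k-\mathbf x^\dagger\|^2.
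$$

The step size conditions give $\mathbf x_k\to\mathbf x^\dagger$. For the flow, $\|\mathbf x(t)-\mathbf x^\dagger\|\le e^{-mt}\|\mathbf x(0)-\mathbf x^\dagger\|$.

**5. Convergence for $n=2$.** By Lemma 1, the following lemma applies to $h$.

**Lemma 2 (Nearly closed paths are small).** *Let $h:\mathbb R^2\to\mathbb R^2$ be $\Lambda$-Lipschitz, with $\operatorname{div}h\ge m>0$ almost everywhere. There are $\bar\alpha,C>0$ with the following property. Suppose that $\mathbf y_{l+1}=\mathbf y_l-a_lh(\mathbf y_l)$ with $0<a_l\le\bar\alpha$ for $0\le l<K$. Let $\sigma$ be the segment from $\mathbf y_K$ to $\mathbf y_0$. Then*

$$
\operatorname{dist}(\mathbf y_l,\sigma)^2\le C\,\|\mathbf y_K-\mathbf y_0\|\max_\sigma\|h\|\qquad(0\le l\le K). \tag{8}
$$

Granting the lemma, suppose that a DiBS sequence has distinct limit points $\mathbf p$ and $\mathbf q$. There are arbitrarily late pieces of the sequence that start near $\mathbf p$, pass near $\mathbf q$, and end near $\mathbf p$. Their step sizes are eventually at most $\bar\alpha$. Along such pieces, the left side of (8) tends to $\|\mathbf p-\mathbf q\|^2$ while the right side tends to zero, a contradiction.

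The sequence is bounded by item 2, so it converges. Its limit is a fixed point by Appendix A.1. Euler polygons converge uniformly to the flow on bounded time intervals, so (8) and the same argument apply to the flow.

*Proof of Lemma 2.* Put $\varepsilon=\min\{1/3,\ m/(16\Lambda)\}$ and $\bar\alpha=\varepsilon/\Lambda$. Discard steps of length zero. On the segment from $\mathbf y_l$ to $\mathbf y_{l+1}$, we have $\|h-h(\mathbf y_l)\|\le\varepsilon\|h(\mathbf y_l)\|$. If $\mathbf t$ is its unit direction and $\boldsymbol\nu$ a unit normal, then along that segment

$$
-\langle h,\mathbf t\rangle\ge\tfrac12\|h\|>0,\qquad|\langle h,\boldsymbol\nu\rangle|\le2\varepsilon\|h\|. \tag{9}
$$

Fix $\mathbf q=\mathbf y_l$ with $D:=\operatorname{dist}(\mathbf q,\sigma)>0$. Choose an affine height function, with unit gradient, that equals $D$ at $\mathbf q$ and is at most $0$ on $\sigma$.

*Extracting a simple polygon.* Close the path with $\sigma$, and subdivide at crossings and at endpoints of overlaps. The result is a closed walk in a finite plane graph, so it decomposes into directed cycles without repeated vertices. Let $\Gamma$ be one of these cycles through $\mathbf q$.

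The cycle $\Gamma$ cannot consist of one segment traversed in both directions. Since $\mathbf q\notin\sigma$, both traversals would come from steps, contradicting (9). Hence $\Gamma$ is a simple polygon. Let $G$ be its interior, and call the edges of $\Gamma$ that come from steps *step edges*. The other edges come from $\sigma$.

*Applying Green's theorem.* Let $G_r$ be the part of $G$ above height $r$, and let $A(r)$ be its area. Let $E(r)$ be the integral of $\|h\|$ along the step edges above height $r$. When $r$ is not the height of a vertex, let $B(r)$ be the integral of $\|h\|$ along the rest of $\partial G_r$.

The step edges are consistently oriented around $G$, and $|\operatorname{curl}h|\le2\Lambda$ almost everywhere. The flux and circulation forms of Green's theorem, which hold for Lipschitz fields, combine with (9) to give

$$
mA\le2\varepsilon E+B,\qquad \tfrac12E\le2\Lambda A+B.
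$$

Since $8\varepsilon\Lambda\le m/2$, substitution gives $A\le5B/m$. Consequently

$$
\Phi(r):=A(r)+E(r)\le C_1B(r), \tag{10}
$$

where $C_1$ depends only on $m$ and $\Lambda$.

*Bounding the height.* Let $r\in(0,D)$ be different from every vertex height. The boundary counted by $B(r)$ consists of segments at height $r$, of total length $w=-A'(r)$. Their endpoints lie on step edges. Let $\eta$ be the sum of $\|h\|$ over these endpoints. Arc length grows at least as fast as height, so $\eta\le-E'(r)$. By the Lipschitz bound,

$$
B(r)\le w(\eta+\Lambda w)\le(1+\Lambda)\Phi'(r)^2.
$$

The function $\Phi$ is nonincreasing. It is positive for $r<D$, because $\mathbf q$ lies in the closure of the open set $G$. With $C_2=C_1(1+\Lambda)$, inequality (10) therefore gives

$$
-\big(\sqrt\Phi\big)'\ge\frac1{2\sqrt{C_2}}\qquad\text{almost everywhere on }(0,D).
$$

Integrating yields $D^2\le4C_2\Phi(0)$.

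Finally, take $r<0$ below all of $\Gamma$. Then $B(r)$ counts only pieces of $\sigma$, so (10) gives

$$
\Phi(0)\le\Phi(r)\le C_1\|\mathbf y_K-\mathbf y_0\|\max_\sigma\|h\|.
$$

This proves (8) with $C=4C_1C_2$, and completes the proof of Theorem 2. $\square$
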